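# THE MINIMAX REGRET OF POLICY LEARNING FROM REWARD TOTALS

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are released only as sums, a learner is limited both by the length of the log and by the number of sums. We determine, up to absolute constants, the minimax regret of choosing among $K$ policies from $N$ interactions released as $M$ disjoint totals, for every $N$, $M$ and $K$. At linear budgets, the rate $\sqrt{K\log K/N}$ was known for $N\gtrsim K^{5/2}\log K$. We show that it begins at $N\asymp K^2$, which settles the open intermediate range. Regret vanishes with $N$ if and only if $M\ge K$. With at most $K/2$ totals, no log length improves on the rate of $M$ individual rewards. With $K-k$ totals and $k\le K/2$, the limiting regret has order $\sqrt{k(k+\log K)\log K}/K^{3/2}$, and a new encoder attains it. The lower bounds hold against all partitions fitted to the metadata.

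## 1 Introduction

Consider a platform that shows an analyst the context, action and propensity of $N$ logged interactions, but reports rewards only as the totals of at most $M$ disjoint groups. The analyst forms the groups and must then pick one of $K$ policies.

*How small can the regret be made, as a function of $N$, $M$ and $K$?*

Anonymous (2026) introduced this problem, gave block encoders, and proved a lower bound of order $\min\{1,\sqrt{\log K/(M+N\log M/K)}\}$. At the linear budget $M=2K-2$, that work obtains the sharp rate $\sqrt{K\log K/N}$ for $N\gtrsim K^{5/2}\log K$ (its Theorem 4.3) and also settles $N\lesssim K^2/\log K$. It leaves the range between them open. For $M<K$, its general lower bound tends to zero with $N$, while its block encoders exceed the budget.

**Contributions.** We answer the question for all parameters. Write

$$L=\log(2K),\qquad \ell=\log(2+M/K),\qquad k=\max\{K-M,0\},$$

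and define an effective sample size and a regret floor by

$$n_*=\min\Big\{N,\ M+\frac{N\ell}{K}\Big\},\qquad \Phi=\frac{\sqrt{k(k+L)}}{K}\sqrt{\frac LM}.$$

Theorem 4.3 below shows that the minimax regret satisfies

$$\mathfrak R(N,M,K)\asymp\min\Big\{1,\ \sqrt{L/n_*}+\Phi\Big\}. \tag{1}$$

The new ingredients are a lower bound with the correct $n_*$, an encoder for fewer totals than policies, and a matching lower bound on the floor. Table 1 lists the main consequences.

**Table 1:** Special cases of (1).

| Budget | Sample size | Order of regret | Anonymous (2026) |
|---|---|---|---|
| $K\le M\le 2K$ | $N\ge K^2$ | $\sqrt{KL/N}$ | needs $N\gtrsim K^{5/2}L$ |
| $K\le M\le 2K$ | $K\le N\le K^2$ | $\sqrt{L/K}$ | needs $N\lesssim K^2/L$ |
| $K\le M\le 2^K$ | $N\ge KM/\ell$ | $\sqrt{KL/(N\ell)}$ | follows if $M\ge K^{1+\epsilon}$ |
| $L\le M\le K/2$ | $N\ge M$ | $\sqrt{L/M}$ | no floor proved |
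| $K/2\le M<K$ | $N\ge K^4$ | $\sqrt{k(k+L)L}/K^{3/2}$ | no floor proved |

Several ideas come from earlier work. We take from Anonymous (2026) the two-action hard family, nuisance rewards, the shift of a latent variable, and the idea of counting partitions. Hiding a spike in Gaussian noise is standard for linear measurements (Price & Woodruff, 2011), and Kunsch & Wnuk (2026) use it to obtain sharp recovery rates when measurements are polynomially fewer than coordinates. Our nuisance must be bounded, and our budget may be only one below the dimension. We handle boundedness by counting sign patterns, following Alon et al. (1985), and by an analytic form of matrix rigidity (Valiant, 1977).

The factor $K/\ell$ is familiar from unbiased compression with polytopes (Safaryan et al., 2020). Our encoder combines $\ell_1$ decoding (Candès & Tao, 2005; Kashin & Temlyakov, 2007) with pessimistic selection (Swaminathan & Joachims, 2015).

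## 2 Problem Setup

### 2.1 The release and the selector

The rows $(x_i,a_i,y_i)$, $i\in[N]$, are i.i.d., with $a_i\sim\mu(\cdot\mid x_i)$ and $y_i\in[0,1]$. The logging policy $\mu$ and the library $\pi_1,\dots,\pi_K$ are known, with $K\ge2$ and $\pi_j\le2\mu$.

An encoder sees all the metadata $(x_i,a_i)$ and independent coins, and partitions the rows into at most $M$ groups. A selector sees the metadata, the coins and each group's reward total $S_g$. It returns a possibly random index $\hat j$, which covers mixtures over the library. As in the matched results of Anonymous (2026), there is one reporting window and groups may have any size.

### 2.2 Minimax regret

Let $V_j$ be the expected reward of $\pi_j$, and set

$$\mathfrak R(N,M,K)=\sup_{\text{library},\,\mu}\ \inf_{\text{encoder, selector}}\ \sup_{\text{population}}\ \mathbb E\big[\max_jV_j-V_{\hat j}\big].$$

For $j<K$, define the empirical contrasts

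$$d_{ij}=\frac{\pi_j(a_i\mid x_i)-\pi_K(a_i\mid x_i)}{\mu(a_i\mid x_i)}\in[-2,2],\qquad T_j=\frac1N\sum_id_{ij}y_i.$$

Put $T=(T_j)_{j<K}$ and $T_K=0$. Hoeffding's inequality gives

$$\mathbb E\big[\max_jV_j-V_{\hat j}\big]\le\mathbb E\big[\max_jT_j-T_{\hat j}\big]+C\sqrt{L/N}. \tag{2}$$

Upper bounds may therefore treat the rows as fixed.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. An unmarked norm is the Euclidean or operator norm, and $\mathrm{clip}_b$ truncates each coordinate to $[-b,b]$. For standard concentration inequalities see Boucheron et al. (2013) and Vershynin (2018).

## 3 Policy learning at every budget

### 3.1 Singletons and unbiased codes

The following bounds are due to Anonymous (2026), apart from the small extension to budgets between $K$ and $2K-2$. Appendix A.1 includes a proof.

**Proposition 3.1 (Two basic releases).** *For every $M$, we have $\mathfrak R\le C\sqrt{L/\min\{N,M\}}$. For $M\ge K$, also $\mathfrak R\le C\sqrt{L/\min\{N,N\ell/K\}}$.*

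### 3.2 Fewer totals than policies

When $M<K$, some linear combinations of the contrasts go unmeasured. We recover them by predicting some contrasts from the others.

**Lemma 3.2 (Predictable contrasts).** *The metadata determine a set $U\subseteq[K-1]$ with $|U|\ge cK$ and a matrix $\Gamma$ with $\|\Gamma\|\le C$ such that, for every reward array, $r=T_U-\Gamma T_{U^c}$ satisfies $\|r\|\le C$.*

Most entries of $r$ are thus $O(K^{-1/2})$. To tolerate the exceptions we use the theorem of Kashin (1977): there is an absolute $c_\star>0$ such that, for every $m$, some $m\times4m$ matrix $A$ with orthonormal rows satisfies

$$\|z\|_1\ge c_\star\sqrt{4m}\,\|z\|\qquad\text{for all }z\in\ker A. \tag{3}$$

**Algorithm 1 (Release with $K-k$ totals).** Set $m=\min\{k,\lceil L\rceil\}$, $h=\lceil C_1L/m\rceil$ and $s=4mh$. The constants $C_1,C_2$ are sufficiently large.

1. Draw $\lceil k/m\rceil$ disjoint blocks of $s$ indices uniformly from $U$. Split each block into $4m$ cells of size $h$, and name one leader per cell.
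2. Use the routing of Lemma A.1 to estimate:
   - $T_j$, for each $j<K$ outside the blocks (call the estimate $\widehat T_j$);
   - the difference between each non-leader's contrast and its leader's;
   - $Az$ for each block, where $z$ lists the leaders' contrasts.
3. In each block $B$, form $\overline T_B$ by giving the leaders the values $A^\top\widehat{Az}$ and adding the estimated differences. Let $W_B\subset\mathbb R^B$ consist of the vectors that are constant on cells, with cell values in $\ker A$. Let $\widehat T_B$ be a point of $\overline T_B+W_B$ nearest in $\ell_1$ to $(\Gamma\widehat T_{U^c})_B$.
4. With $\widehat T_K=0$, return a maximizer of $\widehat T_j-C_2\sqrt{m/K}\,\mathbf 1\{j\text{ lies in a block}\}$.

**Theorem 3.3 (Selection with a deficit).** *There is $c_1>0$ such that, if $k\ge1$ and $k+L\le c_1K$, Algorithm 1 uses at most $M$ totals and has expected regret at most $C(\sqrt{KL/N}+\Phi)$.*

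*Proof idea.* Decoding adds error $O(\sqrt{m/K})$ inside the blocks. Because of the penalty, this error matters only when the best policy lies in a block. That event has probability $O((k+L)/K)$. Appendix A.3 gives the details.

## 4 Lower bounds and the matched rate

All our hard instances have the following form. The context $t$ is uniform on $[D]$, and the action $a$ is an independent uniform sign. Policy $j$ plays $Z_{tj}$, where $Z\in\{\pm1\}^{D\times K}$ has columns $Z_j$. The reward mean is $\frac12+\xi+af_t$, with $|\xi|+\|f\|_\infty\le\frac12$. Then

$$V_j=\tfrac12+\xi+\beta_j(f),\qquad \beta(f)=Z^\top f/D.$$

Given the metadata and coins, a group $g$ of size $n_g$ has expected total

$$n_g(\tfrac12+\xi)+(Qf)_g,\qquad Q_{gt}=\sum_{i\in g:\,x_i=t}a_i. \tag{4}$$

### 4.1 The effective sample size

**Theorem 4.1 (Cost of grouping).** *For all $N,M,K$, we have $\mathfrak R\ge c\min\{1,\sqrt{L/n_*}\}$. There is also $c_2>0$ such that $\mathfrak R\ge c\min\{1,\sqrt{L/M}\}$ whenever $M\le c_2K$. Both bounds hold with binary rewards.*

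*Proof overview.* Take $D$ to be a large multiple of $n_*+L$, so that contexts repeat in long logs. The expected totals depend on a partition only through its table of counts. There are at most $(e+2eMD/N)^N$ such tables, compared with $M^N$ partitions. This is what replaces $\log M$ by $\ell$.

For a random library and every table, a typical signal $Z_j$ then has the same expected totals as a bounded vector of much smaller norm. A bounded nuisance hides that vector. Appendix B gives the proof.

### 4.2 The floor below $K$ totals

**Theorem 4.2 (Cost of missing totals).** *For every $N$ and every $1\le M<K$,*

$$\mathfrak R\ge c\,\frac{\sqrt{k(k+L)L}}{K^{3/2}}.$$

*Proof overview.* The release leaves at least $k$ comparison directions unmeasured. We place one safe policy just above a random set of rivals, and may raise one rival above it. If that change can be disguised along an unmeasured direction, the selector must either miss it or choose rivals too often.

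For $k\ge L$, rigidity of a random library supplies bounded directions. For $k<L$, the directions may concentrate on a few policies. A nuisance with several scales then allows those policies to move further. Appendix C gives the proof.

### 4.3 The rate for all parameters

**Theorem 4.3 (Minimax regret).** *For all $N,M\ge1$ and $K\ge2$,*

$$c\min\{1,\sqrt{L/n_*}+\Phi\}\le\mathfrak R(N,M,K)\le C\min\{1,\sqrt{L/n_*}+\Phi\}.$$

*Proof.* Theorem 4.1 gives the first term of the lower bound. It gives the second when $M\le c_2K$, since $\Phi\le C\sqrt{L/M}$. Theorem 4.2 gives the second when $c_2K<M<K$.

For the upper bound, regret never exceeds one. If $M\ge K$, take the better bound in Proposition 3.1. If $M<K$ and $k+L\le c_1K$, take the better of its first bound and Theorem 3.3, noting that $\ell\le\log3$. In the remaining case, either $k\ge c_1K/2$ or $K$ is bounded. Then $\Phi\ge c\sqrt{L/M}$, and the first bound of Proposition 3.1 suffices. □

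## 5 Conclusion

The worst-case regret of learning from totals is determined by an effective sample size and, below $K$ totals, by a floor that more data cannot remove. Each doubling of the budget beyond $K$ adds order $N/K$ to the coding term $N\ell/K$.

We have not optimized constants. Theorem 4.2 uses real-valued rewards, as the model permits. For binary rewards, our proofs establish (1) when $M\ge K$ or $M\le c_2K$.

## A Complete proofs of the upper bounds

### A.1 Routing, and proof of Proposition 3.1

**Lemma A.1 (Routing nonnegative weights).** *Let $\psi_1,\dots,\psi_R$, with $R<K$, be nonnegative row weights known to the encoder, with $\sum_g\psi_g(i)^2\le68K$ for each row $i$. Then $R+1$ totals give the mean reward exactly and give estimates of all the sums $N^{-1}\sum_i\psi_g(i)y_i$. For any fixed matrix $\Theta$ of rank $q\ge1$ and any $t>0$, the error vector $\varepsilon$ satisfies, with probability at least $1-e^{-t}$,*

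$$\|\Theta\varepsilon\|\le C\|\Theta\|\Big(\sqrt{K(q+t)/N}+K(q+t)/N\Big).$$

*Proof.* Let $\bar\psi_g$ be the row average of $\psi_g$, and put $\kappa_g=\max\{1,\bar\psi_g\}$ and $\Lambda=69K$. Jensen's inequality gives $\sum_g\kappa_g^2\le\Lambda$, so $\sum_g\kappa_g\psi_g(i)\le\Lambda$.

Independently send row $i$ to group $g$ with probability $\kappa_g\psi_g(i)/\Lambda$, and otherwise to a residual group. The estimate $\Lambda S_g/(N\kappa_g)$ is unbiased. For a unit vector $u$, the variable $N\langle u,\varepsilon\rangle$ is a sum of independent centered terms bounded by $2\Lambda$. Its variance is at most $N\Lambda\sum_gu_g^2\bar\psi_g/\kappa_g\le N\Lambda$. Apply Bernstein's inequality on a $\frac12$-net, of size at most $5^q$, of the unit sphere in the row space of $\Theta$. □

A signed weight in $[-4,4]$ costs one total: add $4$, and later subtract four times the mean reward. Any other signed weight costs two totals, for its positive and negative parts.

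*Proof of Proposition 3.1.* For the first bound we may assume $M\ge2$. Release the first $\min\{N,M-1\}$ rewards as singletons, pool the rest, and apply (2) to the singleton rows.

If $K\le M<2K$, apply Lemma A.1 to the $K-1$ weights $d_{ij}+4$. A union bound and integration over $t$ bound the expected maximum error by $C(\sqrt{KL/N}+KL/N)$.

If $M\ge2K$, split the contrasts into $J=\lceil(K-1)/b\rceil$ sets of size at most $b=\min\{K-1,\lfloor\log_2(M/K)\rfloor\}$. Each row picks a set uniformly and draws, for each $j$ in it, a sign with mean $d_{ij}/2$. Grouping by set and signs uses at most $J2^b\le M$ totals. Weighting the totals of $j$'s set by $2J/N$ times their $j$th sign estimates $T_j$ without bias. Bernstein's inequality bounds the expected maximum error by $C(\sqrt{JL/N}+JL/N)$, and $J\le C(1+K/\ell)$.

In both cases, select the largest estimate and use (2). The linear terms can be dropped because regret is at most one. □

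### A.2 Proof of Lemma 3.2

Let $X=(d_{ij})/\sqrt N$ and $\Omega=(I+X^\top X)^{-1}$. Then $\|\Omega\|\le1$ and $\Omega_{jj}\ge1/(1+(X^\top X)_{jj})\ge1/5$. Since $T=X^\top y/\sqrt N$ and $\|\Omega X^\top\|\le\frac12$, we have $\|\Omega T\|\le\frac12$.

By Bourgain & Tzafriri (1987), a $p\times p$ matrix $Y$ with unit columns has at least $cp/\|Y\|^2$ columns forming a matrix with least singular value at least $c$. Apply this to $\Omega^{1/2}$ with its columns normalized. We obtain $U$ with $|U|\ge cK$ and $\Omega_{UU}\succeq cI$. Take $\Gamma=-\Omega_{UU}^{-1}\Omega_{UU^c}$, so that $r=\Omega_{UU}^{-1}(\Omega T)_U$. □

### A.3 Proof of Theorem 3.3

**Budget.** We have $4C_1L\le s\le CL$. The blocks contain at most $CLk/m\le C(k+L)$ indices, so they fit in $U$ when $c_1$ is small.

A block uses $s-4m$ totals for differences and $2m$ for $Az$. Including the residual group, the release has $K-2m\lceil k/m\rceil\le M$ totals. In each row, the squared shifted weights sum to at most $64K$, and the squared weights for the vectors $Az$ sum to at most $4K$. Hence Lemma A.1 applies.

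**Two events.** Put $\zeta=\sqrt{KL/N}$, which we may assume is at most one. For a large $C_3$, Lemma 3.2 shows that at most a fraction $c_\star^2/32$ of $U$ has $|r_j|>C_3/\sqrt K$. Let $E$ be the set of such indices in a block $B$. Hoeffding's inequality without replacement gives $|E|\le c_\star^2s/16$ except with probability $e^{-cs}$. This is at most $K^{-4}$ for large $C_1$.

Next apply Lemma A.1 with $t=4L$. Except with probability $CK^{-3}$, each of the following errors has Euclidean norm at most $C\zeta$:

- the error in each contrast outside the blocks;
- the error in each block's vector of estimates from step 2;
- the error $e'$ in each prediction $(\Gamma\widehat T_{U^c})_B$.

Work on the intersection of these events.

**Decoding.** Since $(A^\top A-I)z\in\ker A$, we have $\overline T_B\in T_B+e+W_B$, where $\|e\|_\infty\le C\zeta$ and $\|e\|\le C\sqrt h\,\zeta$. Write $\widehat T_B=T_B+e+w$ with $w\in W_B$. By (3) and constancy on cells,

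$$\|w\|_1\ge c_\star\sqrt s\,\|w\|\ge c_\star\sqrt{sh}\,\|w\|_\infty. \tag{5}$$

In particular, $\|w_E\|_1\le\sqrt{|E|}\,\|w\|\le\|w\|_1/4$.

Put $x=r_B+e-e'$. Step 3 ensures $\|x+w\|_1\le\|x\|_1$. The triangle inequality then gives $\|w\|_1\le2\|w_E\|_1+2\|x_{B\setminus E}\|_1$, so

$$\|w\|_1\le4\|x_{B\setminus E}\|_1\le C\big(s/\sqrt K+\sqrt{sh}\,\zeta\big).$$

By (5), $\|\widehat T_B-T_B\|_\infty\le C_2\sqrt{m/K}+C\zeta$ for a suitable $C_2$.

**Selection.** Let $j^*$ maximize $T_j$. Step 4 gives

$$T_{j^*}-T_{\hat j}\le C\zeta+2C_2\sqrt{m/K}\,\mathbf 1\{j^*\text{ lies in a block}\}.$$

The rows determine $j^*$ and $U$, so the indicator has mean at most $C(k+L)/K$. Since $m(k+L)\le3kL$, the last term has mean at most $C\Phi$. The excluded events add at most $CK^{-3}\le C\Phi$. Now apply (2). □

## B A converse from repeated contexts

### B.1 Bounded substitutes for the signals

Call an $M\times D$ matrix $Q$ *attainable* if it arises in (4) from some $N$ rows and some partition.

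**Lemma B.1 (Uniform substitutes).** *For each $\epsilon\in(0,1)$ there is $C_\epsilon\ge\epsilon^{-2}$ with the following property. Let $n=n_*$, or let $n=M\le K/C_\epsilon$. If $D\ge C_\epsilon(n+L)$, some $Z\in\{\pm1\}^{D\times K}$ satisfies:*

1. *$\langle Z_j,Z_l\rangle\le D/2$ for all $j\ne l$.*
2. *For every attainable $Q$, there are $u_j\in[-1,1]^D$ with $Qu_j=QZ_j$ and $\sum_j\|u_j\|^2\le\epsilon DK$.*

*Proof.* Draw $Z$ uniformly. Property 1 fails with probability at most $K^2e^{-D/8}$. If $n=N$, obtain $u_j$ by restricting $Z_j$ to the at most $N$ nonzero columns of $Q$.

In the other cases, let $u_j$ minimize $\|u\|^2$ over $u\in[-1,1]^D$ subject to $Qu=QZ_j$. Since $Z_j$ is feasible, $\|u_j\|^2\le\langle u_j,Z_j\rangle$. The constraints are polyhedral, so Lagrange multipliers give $u_j=\mathrm{clip}_1(Q^\top\Lambda_j)$ for some $\Lambda_j\in\mathbb R^M$.

Set $\operatorname{sgn}0=-1$. Let $\mathcal S$ consist of the matrices $\operatorname{sgn}(Q^\top\Lambda-s)$, taken entrywise, with $Q$ attainable, $\Lambda\in\mathbb R^{M\times K}$ and $s\in\mathbb R$. This set does not depend on $Z$. Since $\mathrm{clip}_1(x)=\frac12\int_{-1}^1\operatorname{sgn}(x-s)\,ds$,

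$$\sum_j\|u_j\|^2\le\max_{\Sigma\in\mathcal S}\langle\Sigma,Z\rangle.$$

It suffices to show that $\log|\mathcal S|\le\epsilon^2DK/4$. Hoeffding's inequality then bounds the failure probability of property 2 by $e^{-\epsilon^2DK/4}$, and the two failure probabilities sum to less than one for large $C_\epsilon$.

*Case $n=M+N\ell/K$.* The matrix $Q$ is determined by $2MD$ counts summing to $N$, so it takes at most $(e+2eMD/N)^N$ values. For fixed $Q$, each column of $\Sigma$ is a sign pattern of a linear space of dimension at most $M+1$. Sauer's lemma allows at most $(eD/(M+1))^{M+1}$ such patterns. Put $x=N/(DK)\le1/(C_\epsilon\ell)$. Then

$$\frac{\log|\mathcal S|}{DK}\le\frac{M+1}D\log\frac{eD}{M+1}+x\log\Big(e+\frac{2eM}{Kx}\Big).$$

The last term is at most $x\ell+x\log(2e/x)$. Both terms therefore tend to zero uniformly as $C_\epsilon\to\infty$.

*Case $n=M\le K/C_\epsilon$.* By Warren (1968), $m$ real polynomials of degree at most $d$ in $q\le m$ variables have at most $(4edm/q)^q$ sign patterns without zeros. The $DK$ entries of $Q^\top\Lambda-s$ are quadratic in $q=M(D+K)+1$ real variables. Increasing $s$ slightly removes zeros without changing the pattern. Thus $\log|\mathcal S|\le q\log(8eDK/q)$, and $q/(DK)\le3/C_\epsilon$. □

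### B.2 Two divergence bounds

Fix $\alpha=1/16$. Let $\varphi$ be the density proportional to $(\alpha-|x|)_+^2$. For $0<\kappa\le\frac12$, put $\varphi_\kappa=(1-\kappa)\varphi+\kappa\,\mathrm{Unif}[-2\alpha,2\alpha]$.

**Lemma B.2 (Shifting a bounded nuisance).** *If $|h|\le\alpha$ and $|h|\log(1/\kappa)\le1$, then $\mathrm{KL}(\varphi(\cdot-h)\,\|\,\varphi_\kappa)\le C(h^2+\kappa)$.*

*Proof.* Put $q=\varphi(\cdot-h)$. The divergence is the integral of $q\log(q/\varphi_\kappa)-q+\varphi_\kappa$, and this integrand is at most $(q-\varphi_\kappa)^2/\varphi_\kappa$.

On $\{|x|\le\alpha-|h|\}$ we have $|q-\varphi|\le C|h|\sqrt\varphi$, $|\varphi-\varphi_\kappa|\le C\kappa$ and $\varphi_\kappa\ge c(\varphi+\kappa)$. This region contributes at most $C(h^2+\kappa)$.

The remaining region has $q$-mass at most $C|h|^3$ and $\varphi_\kappa$-mass at most $C|h|^3+\kappa$. Since $q/\varphi_\kappa\le C/\kappa$, it contributes at most $C|h|^3\log(C/\kappa)+\kappa$. □

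**Lemma B.3 (Counts with equal means).** *Let $p,p'\in[\frac14,\frac34]^h$ have the same sum $\bar s$, and let $\|p-p'\|_\infty\le\delta\le c$. The laws $P,P'$ of the corresponding sums of independent Bernoulli variables satisfy $\mathrm{KL}(P'\|P)\le C\delta^2$.*

*Proof.* Put $\Delta=p'-p$, and let $P_i$ be the law of the sum without trial $i$. Since $P(s)=p_iP_i(s-1)+(1-p_i)P_i(s)$, the derivative of $\log P(s)$ in direction $\Delta$ is $\sum_i\Delta_ig_i$, where

$$g_i=\frac{P_i(s-1)-P_i(s)}{P(s)}\in[-4,4].$$

We claim that this derivative has magnitude at most $C\delta(1+X^2)$, where $X=(s-\bar s)/\sqrt h$. This is immediate if $|s-\bar s|+2>ch$.

Otherwise $1\le s\le h-1$, and we may define $e^{\lambda_i}=P_i(s-1)/P_i(s)$. Exponentially tilting $P_i$ by $\lambda_i$ gives another Bernoulli sum, for which $s$ is a mode by log-concavity. A mode of a Bernoulli sum lies within one of its mean (Darroch, 1964). Hence the increasing function

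$$m(\lambda)=\sum_l\frac{p_le^\lambda}{1-p_l+p_le^\lambda}$$

satisfies $|m(\lambda_i)-s|\le2$. Also $m(0)=\bar s$, and $m'\ge ch$ on $[-1,1]$. It follows that $|\lambda_i|\le\min\{1,C(|s-\bar s|+1)/h\}$ and $|\lambda_i-\lambda_1|\le C/h$. Finally,

$$g_i=\frac{e^{\lambda_i}-1}{1+p_i(e^{\lambda_i}-1)}=\lambda_i+O(\lambda_i^2).$$

The claim follows because $\sum_i\Delta_i=0$.

The same bound holds along the segment from $p$ to $p'$, so $|\log(P'/P)|\le C\delta(1+X^2)$. Under $P$, the variable $X$ is sub-Gaussian. For small $\delta$, this gives $\mathrm{KL}\le\chi^2\le C\delta^2$. □

### B.3 Proof of Theorem 4.1

Take a small absolute $\epsilon$ and put $c_2=1/C_\epsilon$. Take $n$ and $Z$ as in Lemma B.1, with $D=\lceil C_\epsilon(n+L)\rceil$. Set $\theta=2\sqrt{L/D}\le2\epsilon$ and $\kappa=\theta^3$.

Use Bernoulli rewards with $\xi=0$. Under hypothesis $j$, let $f=v+\theta Z_j$ with $v\sim\varphi^{\otimes D}$. Under a reference hypothesis, let $f\sim\varphi_\kappa^{\otimes D}$. These priors do not depend on the encoder.

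Condition on the metadata and coins. Let $P_j$ and $P_0$ be the resulting laws of the totals. Under hypothesis $j$, regard $v'=v+\theta u_j$ as the latent variable. The mean functions $v'+\theta(Z_j-u_j)$ and $v'$ differ by at most $2\theta$ and give each group the same expected total. There are at most $\min\{M,N\}\le n$ nonempty groups. The chain rule, data processing and Lemmas B.2–B.3 give

$$\frac1K\sum_j\mathrm{KL}(P_j\|P_0)\le C\Big(\frac{\theta^2}K\sum_j\|u_j\|^2+D\theta^3+n\theta^2\Big)\le C\epsilon L.$$

If the selector identified a uniform $j$ with probability at least $3/4$, the left side would be at least $\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/K))\ge cL$. For small $\epsilon$, it therefore errs with probability at least $1/4$.

Hoeffding's inequality gives $\|\beta(v)\|_\infty\le\theta/8$ except with probability $(2K)^{-7}$. On that event, property 1 shows that policy $j$ leads every other policy by $\theta/4$. The prior-average regret is thus at least $c\theta\ge c\min\{1,\sqrt{L/n}\}$. □

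## C The converse below $K$ totals

In this appendix every reward equals its mean, so (4) gives the totals exactly. Let $Q_g$ be the rows of $Q$, and put

$$\bar q=\frac1N\sum_gQ_g,\qquad \mathcal V=\operatorname{span}\{Q_g-n_g\bar q\}.$$

Then $\|\bar q\|_1\le1$. The spanning vectors sum to zero, so $\dim\mathcal V\le K-k-1$. For every $\Delta\perp\mathcal V$,

$$(\xi,f)\ \text{ and }\ (\xi+\langle\bar q,\Delta\rangle,\ f-\Delta)\ \text{ give the same totals.} \tag{6}$$

The law of $\mathcal V$ does not depend on $(\xi,f)$.

Until Section C.5, assume that $K$ exceeds a large absolute constant. Our libraries will satisfy, for an absolute integer $C_0\ge2$,

$$K\le D\le C_0K,\qquad \tfrac12\sqrt D\,\|w\|\le\|Zw\|\le2\sqrt D\,\|w\|\ \ (w\in\mathbb R^K),\qquad |\langle Z_j,Z_l\rangle|\le DK^{-1/3}\ \ (j\ne l). \tag{7}$$

### C.1 A bounded nuisance with several scales

For $1\le i\le\lceil\log_2L\rceil$, let $\gamma^i\in\mathbb R^K$ be independent vectors with independent entries. Each entry is $\mathcal N(0,4^i/K)$ with probability $128^{-i}$, and $\mathcal N(0,32^{-i}/K)$ otherwise. Write $\mathrm{cl}_i=\mathrm{clip}_{\alpha2^{-i}}$. With an independent $v\sim\varphi^{\otimes D}$, define

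$$F=v+\sum_i\mathrm{cl}_i(Z\gamma^i).$$

Define $F^*$ in the same way with $v\sim\varphi_\kappa^{\otimes D}$ and $\kappa=D^{-2}$. Both have entries bounded by $3\alpha$.

Say that $\Delta$ has *cost at most $\chi$* if it can be written as $\Delta=u+\sum_iZw^i$ with

$$\|u\|_\infty+\sum_i\|w^i\|_1\le K^{-1/5},\qquad \|u\|^2+\sum_i\big(i\,|\operatorname{supp}w^i|+4^{-i}K\|w^i\|^2\big)\le\chi.$$

**Lemma C.1 (Cheap shifts).** *Assume (7). Each of $\|\beta(F)\|_\infty$ and $\|\beta(F^*)\|_\infty$ is at most $H:=K^{-1/3}$, except with probability $K^{-3}$. If $\Delta$ has cost at most $\chi$, then $\mathrm{KL}(F-\Delta\,\|\,F^*)\le C(\chi+1/K)$.*

*Proof.* Given the mixture labels, $\beta_j(\mathrm{cl}_i(Z\gamma^i))$ is an odd function of a standard Gaussian vector. Its Lipschitz constant is at most $2^{i+1}/\sqrt K\le4L/\sqrt K$. Gaussian concentration, Hoeffding's inequality for $\beta_j(v)$, and a union bound prove the first claim.

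For the second, put $e^i=Zw^i-\mathrm{cl}_i(Z\gamma^i)+\mathrm{cl}_i(Z(\gamma^i-w^i))$ and $u'=u+\sum_ie^i$. Then

$$F-\Delta=(v-u')+\sum_i\mathrm{cl}_i\big(Z(\gamma^i-w^i)\big).$$

We have $|e^i_t|\le|(Zw^i)_t|$, so $\|u'\|_\infty\le K^{-1/5}$. Moreover, $e^i_t=0$ unless $|(Z\gamma^i)_t|>\alpha2^{-i-1}$. Since $(Z\gamma^i)_t$ has variance at most $2\cdot32^{-i}$, this event has probability at most $C8^{-i}$. Hence

$$\mathbb E\|e^i\|^2\le C2^{-i}\cdot4^{-i}K\|w^i\|^2.$$

The Minkowski and Cauchy–Schwarz inequalities give $\mathbb E\|u'\|^2\le C\chi$.

The density of $\gamma^i_j$ is at least $128^{-i}$ times that of its wider component. Convexity and the formula for Gaussian divergence therefore give

$$\mathrm{KL}(\gamma^i_j-w^i_j\,\|\,\gamma^i_j)\le Ci+4^{-i}K(w^i_j)^2.$$

This divergence is zero when $w^i_j=0$, so shifting all the $\gamma^i$ costs at most $C\chi$. Conditionally on them, Lemma B.2 bounds the divergence of $v-u'$ from $\varphi_\kappa^{\otimes D}$ by $C(\|u'\|^2+1/D)$. The chain rule and data processing finish the proof. □

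### C.2 A safe policy and its rivals

Fix an integer $1\le n\le K^{1/4}$ and a gap $0<\tau\le H/10$. Let $J=(j_0,\dots,j_n)$ be a uniform tuple of distinct indices, independent of the metadata and coins. Call $j_1$ *hidden* if some $\Delta\perp\mathcal V$ of cost at most $c_0\log(2n)$ satisfies

$$\beta_{j_1}(\Delta)-\beta_{j_0}(\Delta)=4\tau,\qquad \sum_{r=2}^n|\beta_{j_r}(\Delta)-\beta_{j_0}(\Delta)|\le\tau/4. \tag{8}$$

Here $c_0$ is a small absolute constant.

**Lemma C.2 (Hidden rivals force regret).** *Under (7), every encoder and selector have worst-case expected regret at least $\frac{\tau}{16}\,\mathbb P(j_1\text{ is hidden})-K^{-3}$.*

*Proof.* **The priors.** Independently draw $\xi\sim\mathrm{Unif}[-\alpha,\alpha]$, $b_0\sim\mathrm{Unif}[2H,3H]$, and $b_r-b_0\sim\mathrm{Unif}[-3\tau,-\tau]$ for $r\in[n]$. The null prior uses these variables and $G=F^*$. The alternative adds $4\tau$ to $b_1$ and uses $G=F$. In both cases, set

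$$f=G+Z_J(Z_J^\top Z_J/D)^{-1}\big(b-\beta_J(G)\big), \tag{9}$$

so that $\beta_J(f)=b$.

Suppose that $\|\beta(G)\|_\infty\le H$. By (7), the inverse in (9) has $\ell_\infty$ operator norm at most $2$, so the coefficients of $Z_J$ are at most $9H$ in magnitude. Thus $|\xi|+\|f\|_\infty\le4\alpha+9(n+1)H\le\frac12$, and the population is valid. For $l\notin J$,

$$\beta_l(f)\le H+9(n+1)HK^{-1/3}<b_0.$$

Under the null, choosing any of $j_1,\dots,j_n$ therefore loses at least $\tau$. Under the alternative, any choice other than $j_1$ loses at least $\tau$.

Extend the selector measurably to all real totals. Write $P_0,P_1$ for the laws under the two priors. The rivals are exchangeable under the null. Discarding the exceptional event of Lemma C.1 and averaging the two priors, we find that the worst-case regret is at least

$$\frac\tau2\Big(nP_0(\hat j=j_1)+P_1(\hat j\ne j_1)\Big)-K^{-3}. \tag{10}$$

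**The comparison.** Condition on the metadata, the coins and $J$. Suppose that $j_1$ is hidden by $\Delta$. The map (9) is linear in $(G,b)$ and sends $(\Delta,\beta_J(\Delta))$ to $\Delta$. By (6), the totals under the alternative are also generated by

$$\big(\xi+\langle\bar q,\Delta\rangle,\quad b-\beta_J(\Delta),\quad F-\Delta\big).$$

The cost bound gives $\|\Delta\|_\infty\le K^{-1/5}$ and $|\beta_{j_0}(\Delta)|\le\|\Delta\|/\sqrt D\le CL^{3/2}/\sqrt K$. By (8), the total variation distance of the first two components from their null law is at most

$$\frac{\|\Delta\|_\infty}{2\alpha}+\frac{|\beta_{j_0}(\Delta)|}H+\frac18\le\frac14.$$

The third component is independent of them. By Lemma C.1, its divergence from $F^*$ is at most $\frac12\log(2n)$ when $c_0$ is small.

Suppose the conditional probability $P_1(\hat j=j_1)$ is at least $3/4$. Replacing the first two components by their null law leaves it at least $1/2$. The inequality $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$ then gives $P_0(\hat j=j_1)\ge1/(8n)$. In either case, the conditional value of the bracket in (10) is at least $1/8$. □

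### C.3 Deficit $k\ge L$

**Lemma C.3 (Bounded unmeasured directions).** *For large $C_0$ and $D=C_0K$, some $Z$ satisfying (7) has the following property. For every subspace $\mathcal V$ of dimension at most $K-k$, there are $u_j\perp\mathcal V$ such that, with $\lambda_j=\beta_j(u_j)$,*

$$\|u_j\|_\infty\le L,\qquad \|u_j\|^2\le D\lambda_j,\qquad \sum_j\lambda_j\ge k/100.$$

*Proof.* **The library.** Put $R=Dk/(100L)$ and $m=\lceil Dk/L^2\rceil$. Let $\mathcal A$ consist of all averages of $m$ matrices from $\{0\}\cup\{\pm Re_te_j^\top\}$. Then $\log|\mathcal A|\le CDk/L$. Every matrix of entrywise $\ell_1$ norm at most $R$ is the mean of a distribution on these atoms. Sampling $m$ of them shows that it lies within Frobenius distance $R/\sqrt m\le\sqrt{Dk}/100$ of $\mathcal A$. This is Maurey's argument.

Draw $Z$ uniformly. Standard singular-value bounds and Hoeffding's inequality give (7) with probability $1-o(1)$.

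For $E'\in\mathcal A$, let $P$ project onto its column space. Put $\phi(Z)=\sup_O\|PZO\|_F$, where $O$ ranges over $K\times k$ matrices with orthonormal columns. Since $P$ has rank at most $K$, a net argument gives $\mathbb E\|PZ\|\le C\sqrt K$. Thus $\mathbb E\phi\le\sqrt{Dk}/8$ for large $C_0$.

A convex $1$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10). Hence $\phi<\frac38\sqrt{Dk}$ except with probability $e^{-Dk/128}$. Fix $Z$ satisfying (7) for which this holds for all $E'\in\mathcal A$.

**The directions.** Let $u_j$ be the Euclidean projection of $Z_j$ onto $\mathcal V^\perp\cap[-L,L]^D$. Lagrange multipliers give $u_j=\mathrm{clip}_L(Z_j-X_j)$ for some $X_j\in\mathcal V$. Write $Z=X+U+E$, where $U$ has columns $u_j$. Wherever $E$ is nonzero, $U$ has the same sign and magnitude $L$. Therefore

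$$D\lambda_j=\langle u_j,Z_j-X_j\rangle=\|u_j\|^2+L\|E_j\|_1.$$

Suppose that $\sum_j\lambda_j<k/100$. Then $\|U\|_F\le\sqrt{Dk}/10$, and some $E'\in\mathcal A$ has $\|E-E'\|_F\le\sqrt{Dk}/100$. Since $X$ has rank at most $K-k$, we can choose $O$ with $XO=0$. Then

$$\|(I-P)ZO\|_F\le\|(Z-E')O\|_F\le\sqrt{Dk}/8.$$

But $\|ZO\|_F\ge\sqrt{Dk}/2$ by (7). This gives $\phi\ge\frac38\sqrt{Dk}$, a contradiction. □

*Proof of Theorem 4.2 for $k\ge L$.* Use this library and fix an encoder. Cauchy–Schwarz gives $0\le\lambda_j\le1$. Let $\nu_\lambda=\#\{j:\lambda_j\ge\lambda\}$.

Indices with $\lambda_j<k/(200K)$ contribute at most $k/200$ to $\sum_j\lambda_j$. Summing over dyadic $\lambda\in[k/(400K),1]$, we get $\sum_\lambda\lambda\nu_\lambda\ge k/400$. Since $\sum_\lambda\lambda^{1/4}\le C$, some deterministic $\lambda$ in this range has $\lambda^{3/4}\,\mathbb E\nu_\lambda\ge ck$. For a small $c_3$, set

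$$n=\lfloor(\lambda K)^{1/4}\rfloor,\qquad \tau=c_3\lambda^{3/4}\sqrt{L/K}.$$

Note that $\lambda K\ge L/400$ is large.

Condition on $\mathcal V$ and on $j_1=j$, where $\lambda_j\ge\lambda$. Put $z=\beta(u_j)/\lambda_j$. Then $z_j=1$, and (7) gives $\|z\|\le2/\sqrt\lambda$. The variable $n|z_{j_0}|+\sum_{r\ge2}|z_{j_r}|$ has mean at most $Cn/\sqrt{\lambda K}=o(1)$. It is therefore at most $1/20$ with probability at least $1/2$. On this event,

$$\Delta=\frac{4\tau}{1-z_{j_0}}\cdot\frac{u_j}{\lambda_j}$$

satisfies (8). Also $\|\Delta\|_\infty\le5\tau L/\lambda\le K^{-1/5}$, and

$$\|\Delta\|^2\le25C_0c_3^2\sqrt\lambda\,L\le25C_0c_3^2\big(\log(2\lambda K)+1\big)\le c_0\log(2n).$$

So $j_1$ is hidden. Lemma C.2 gives regret at least $c\tau\,\mathbb E\nu_\lambda/K-K^{-3}\ge ck\sqrt L/K^{3/2}$. □

### C.4 Deficit $k<L$

Let $Z$ consist of $K$ columns of a Hadamard matrix of order $D\in[K,2K)$. Then (7) holds and $\beta(Zw)=w$. For each $\mathcal V$, choose a $k$-dimensional subspace

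$$W\subseteq\{w\in\mathbb R^K:\ w\perp\mathbf 1,\ Zw\perp\mathcal V\}. \tag{11}$$

We must prove regret at least $c\sqrt k\,L/K^{3/2}$.

**Choosing the scales.** For $\sigma\in[1,L]^K$, let $\lambda_j(\sigma)$ be the diagonal entries of the orthogonal projection onto $\operatorname{diag}(\sigma)^{-1}W$. They are continuous in $\sigma$ and sum to $k$. For a small $c_4$, put $\eta_j=c_4L\lambda_j/k$, so that $\sum_j\eta_j=c_4L$. Brouwer's fixed-point theorem gives $\sigma$ with $\sigma_j=\max\{1,\eta_j\}$ for every $j$. Define

$$\mathcal E=\Big\{w\in W:\ K\sum_jw_j^2/\sigma_j^2\le c_4L\Big\}.$$

The coordinate widths of this ellipsoid are

$$\omega_j:=\max_{w\in\mathcal E}|w_j|=\sigma_j\sqrt{c_4L\lambda_j/K}=s_j\sqrt{k/K},\qquad s_j=\max\{\eta_j^{1/2},\eta_j^{3/2}\}.$$

If $w\in\mathcal E$ and $\|w\|_1\le K^{-1/5}$, then $Zw$ has cost at most $3c_4L$. To see this, let $w^0$ be the restriction of $w$ to $\{\sigma_j=1\}$, and take $u=Zw^0$. For $i\ge1$, let $w^i$ be the restriction to $\{2^{i-1}<\sigma_j\le2^i\}$. The quadratic terms of the cost sum to at most $2c_4L$. The support terms sum to at most $c_4L$, because $i\le2^{i-1}<\eta_j$ on the support of $w^i$.

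One of the following two cases has probability at least $1/2$ over $\mathcal V$. In each, we average Lemma C.2 over $\tau$, using a measure that does not depend on $\mathcal V$.

**Case 1: $\sum_j\omega_j\le K^{-2/5}$.** Take $n=\lfloor K^{1/4}\rfloor$, and choose $c_4$ so that $3c_4L\le c_0\log(2n)$. Let $5\tau=s\sqrt{k/K}$, with $s\in[K^{-1/5},L^{3/2}]$.

Given $\mathcal V$ and $j_1$, the variable $n\omega_{j_0}+\sum_{r\ge2}\omega_{j_r}$ has mean at most $4K^{-1.15}=o(\tau)$. It is at most $\tau/4$ with probability at least $1/2$. Suppose this holds and $s_{j_1}\ge s$. Take $w\in\mathcal E$ with $w_{j_1}=\omega_{j_1}\ge5\tau$, and shrink it until $w_{j_1}-w_{j_0}=4\tau$. Since $\|w\|_1\le K^{-2/5}$, the vector $Zw$ hides $j_1$. Hence

$$\mathbb P(j_1\text{ is hidden}\mid\mathcal V)\ge\frac{\#\{j:s_j\ge s\}}{2K}.$$

Integrate against $\frac14\min\{1,s^{-4/3}\}\,ds$, which has mass at most one. If $s_j\ge2K^{-1/5}$, then

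$$\int_{K^{-1/5}}^{s_j}s\min\{1,s^{-4/3}\}\,ds\ge\tfrac38\eta_j.$$

The remaining indices have $\eta_j=s_j^2$. Their total is at most $2K^{-1/5}\sum_js_j\le2K^{-1/10}$. Since $\sum_j\eta_j=c_4L$, the regret is at least $c\sqrt{k/K}\cdot L/K-K^{-3}$, which suffices.

**Case 2: $\sum_j\omega_j>K^{-2/5}$.** The set $\mathcal E$ lies in the ball of radius $L^{3/2}/\sqrt K$. For an orthonormal basis $e^1,\dots,e^k$ of $W$, we thus have $\omega_j\le L^{3/2}K^{-1/2}\sum_r|e^r_j|$. Since $k<L$, some basis vector $e$ has $\|e\|_1\ge K^{1/10}L^{-5/2}$.

Put $w=K^{-0.45}e/\|e\|_1$. Then $\|Zw\|_\infty\le K^{-0.45}$ and $\|Zw\|^2\le2K^{-1/10}L^5=o(1)$. With $n=1$, a multiple of $Zw$ hides $j_1$ whenever $X:=|w_{j_1}-w_{j_0}|\ge4\tau$.

We have $X\le K^{-0.45}$. Since $w\perp\mathbf 1$, Jensen's inequality gives $\mathbb E[X\mid\mathcal V]\ge\|w\|_1/K=K^{-1.45}$. Let $\tau$ be log-uniform on $[K^{-2},K^{-0.45}]$. Then

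$$\mathbb E_\tau\big[\tau\mathbf 1\{4\tau\le X\}\big]\ge\frac{X/4-K^{-2}}{2L}.$$

The regret is at least $cK^{-1.45}/L$, which exceeds $\sqrt k\,L/K^{3/2}$ for large $K$. □

### C.5 Bounded library size

It remains to give, for each $K\ge2$ and $M<K$, a positive lower bound that does not depend on $N$. Use the Hadamard library. Put $r=1/(2K+2)$, draw $(\xi,b)$ uniformly from $[-r,r]^{K+1}$, and set $f=Zb$.

Condition on the metadata and coins. By (11), there is $w\in W$ with $\|w\|_\infty=1$. Since $w\perp\mathbf 1$, some $j,l$ have $w_j-w_l\ge1$. By (6), moving $(\xi,b)$ along $z=(-\langle\bar q,Zw\rangle,w)$ leaves the totals unchanged. Also $\|z\|_\infty\le K$.

Let $x_0$ have $b_j=b_l=r/2$ and all other coordinates zero, and put $\delta=r/(8K)$. The two cubes of half-width $\delta/4$ centered at $x_0\pm\delta z$ lie in the support of the prior. They induce the same law of totals. Policy $j$ leads by at least $\delta/2$ on one cube, and policy $l$ does so on the other. The prior-average regret is therefore at least $(\delta/2)(\delta/4r)^{K+1}>0$.

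Taking the minimum over the finitely many remaining values of $K$ completes the proof of Theorem 4.2. □
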